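# Worst-Case Error Amplification over Tree Attachment Policies in Recursive Satellite Release

Claude

*Autonomous unpublished manuscript*

## Abstract

When a swarm is assembled by sequential release, each new link inherits the motion of its anchor satellite during the preceding interval. Earlier release errors therefore feed into later links, in a way that depends on the attachment policy. This study asks how much the worst policy can amplify these errors in the linear recursion of Yoshikado and Takahashi with an isotropic consensus gain. Let $\tau$ be the product of that gain and the release interval. For all policies that build a tree of maximum degree at most $D$, the variance amplification of each link is bounded independently of the swarm size, for every $\tau>0$. For $D\ge3$ and $\tau$ at least a constant multiple of $\log D$, the worst amplification over these policies is

$$\exp\!\Big(\Theta\big((\tau\log^2D)^{1/3}\big)\Big).$$

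On a chain it is at most polynomial in $\tau$. The size-independent bound extends to trees of identical rows. For the three-wide strip simulated in the original study, the mean mismatch of new links is also bounded, which gives a single safety condition valid for any number of rows.

## 1. Introduction

Small-satellite swarms with propellantless actuators can be controlled only over short distances. Each link must therefore be within range when it is activated, and this limits the errors that the release mechanism may make. A central design question is whether this limit shrinks to zero as the swarm grows.

Yoshikado and Takahashi [1] modeled sequential release as a linear recursion on an expanding graph. They converted a chance constraint on each new link into a condition on its mean and covariance. For one policy, a strip three satellites wide, their computations indicate that the requirement settles as rows are added. Other graph structures were left for future work.

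However, the recursion contains a feedback loop. Consensus moves an anchor while the next satellite is coasting. This motion becomes mismatch on the new link, which in turn moves later anchors. The consensus step offers no uniform damping, because the spectral gap of a large bounded-degree tree is close to zero. It is thus unclear whether some order of attachment can keep the loop going indefinitely.

Related results address different quantities. Studies of open multi-agent systems treat aggregate disagreement under random arrivals [2] or assume contraction between arrivals [3]. The safety guarantee for open formations in [4] assumes finitely many topologies and a dwell time determined by a spectral gap. Noise bounds for consensus on trees and other graphs [5], [6] concern fixed networks. To my knowledge, the worst case over attachment policies has not been studied.

### Contributions and Paper Organization

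This study makes two contributions for the recursion of [1] with isotropic gain. First, no bounded-degree tree policy, of single satellites or of identical rows, can make a link variance grow without bound. Second, for trees of degree at most $D\ge3$ and large $\tau$, the logarithm of the worst amplification is determined up to absolute constants.

The proofs use several known ideas. Flow energy comes from electrical network theory [7], and Li and Park [8] use energies of accumulated flows for walks on growing graphs. Lemma B.1 adapts the block decomposition behind Haagerup's inequality [9]. The exponent $1/3$ arises from the same balance between depth and diffusion time as in return probabilities of random walks [10], [11]. The new step is to charge the energy created by anchor motion to the cancellation of opposite signs in the adjoint recursion.

Sections 2 and 3 give the notation and the problem. Section 4 states the results, Section 5 applies them to the strip, and Section 6 discusses their limits. Proofs are in the appendices.

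## 2. Preliminaries

This section collects standard facts about trees and random walks. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\delta_x$ is a coordinate vector, and $1_B$ is the coordinate projection onto $B$. Between matrices, $\le$ is entrywise and $\preceq$ is the semidefinite order.

### Growing Trees

A *tree policy* is a deterministic sequence of finite trees $T_0\subseteq\dots\subseteq T_M$, where $T_0$ is a single root. Each vertex $v$ of $W_{k+1}=T_{k+1}\setminus T_k$ is a leaf of $T_{k+1}$, attached to an *anchor* $\hat v\in T_k$. Its link is oriented from $v$ to $\hat v$ and is also denoted by $v$. All degrees are at most $D\ge2$.

For a vector $\mu$ on $T_{k+1}$, let $R_k\mu$ be its restriction to $T_k$, and set

$$(S_k\mu)(x)=\sum_{v\in W_{k+1}:\ \hat v=x}\mu(v),\qquad F_k=R_k+S_k .$$

### Consensus and Random Walks

On a tree with Laplacian $L$, the entries $p_t(x,y)$ of $\mathrm e^{-tL}$ are the transition probabilities of a walk that crosses each incident edge at rate one. Define

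$$P=\mathrm e^{-\tau L},\qquad G=\int_0^\tau \mathrm e^{-tL}\,dt,\qquad \pi(x)=p_\tau(x,x).$$

An index $k$ refers to $T_k$. The quantity $p_t(x,x)=\|p_{t/2}(x,\cdot)\|^2$ is nonincreasing in $t$. The semigroup property and the Cauchy–Schwarz inequality give

$$\pi(x)\,p_t(x,y)\le p_\tau(x,y)\qquad(0\le t\le\tau),\tag{1}$$

$$p_t(x,y)\,\pi(y)\le p_{t+\tau}(x,y)\le\pi(x)^{1/2}\qquad(t\ge0).\tag{2}$$

If $x$ and $y$ are at distance $r$, then $p_t(x,y)\ge \mathrm e^{-Dt}t^r/r!$. Hence $\pi\ge \mathrm e^{-D\tau}$, and (2) with $t=r/D$ yields

$$\pi(y)\le(\mathrm eD)^r\,\pi(x)^{1/2}.\tag{3}$$

### Flow Energy

For a vector $\mu$ with zero sum, let $\mathcal H(\mu)=\langle\mu,L^\dagger\mu\rangle$. On a tree, this is the sum over edges of the squared total of $\mu$ on one side of the edge. Therefore

$$\mathcal H(\mu)=\mathcal H(F_k\mu)+\|1_{W_{k+1}}\mu\|^2\tag{4}$$

for $\mu$ on $T_{k+1}$. If $a+m$ has zero sum, differentiating $\mathcal H(\mathrm e^{-tL}a+m)$ in $t$ gives

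$$\mathcal H(Pa+m)-\mathcal H(a+m)=-\int_0^{2\tau}\langle a,\mathrm e^{-tL}a\rangle\,dt-2\langle m,Ga\rangle.\tag{5}$$

## 3. Problem Formulation

This section recalls the model and defines the quantity to be maximized over policies.

### Error Recursion

Let $E_k$ be the incidence matrix at stage $k$, and let $L_{e,k}=E_k^\top E_k$. The columns of $V_k$ select the anchors of the new links. As in the simulations of [1], the closed-loop matrix is $\kappa I_d$. Put $\tau=\kappa\Delta T$, where $\Delta T$ is the release interval.

By [1, Lemma 4.1], each of the $d$ components of the link mismatch obeys

$$\rho^{(k+1)}=\begin{bmatrix}\Phi_k\rho^{(k)}\\ V_k^\top E_kL_{e,k}^\dagger(I-\Phi_k)\rho^{(k)}+w^{(k+1)}\end{bmatrix},\qquad \Phi_k=\mathrm e^{-\tau L_{e,k}}.\tag{6}$$

Here $w^{(k+1)}$ is the injected mismatch. If there are links at stage zero, then $\rho^{(0)}=w^{(0)}$.

### Link Gain and Safety

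Stacking all injections gives $\rho^{(M)}=Kw$. Define the *gain* of a link $e$ and the worst-case gain by

$$\gamma_e=\sum_fK_{ef}^2,\qquad \gamma_D^*(\tau)=\sup\gamma_e .$$

The supremum runs over all $M$, all tree policies of degree at most $D$, and all links. It covers intermediate stages, since a policy can be stopped at any stage.

For the $d$-dimensional states,

$$\operatorname{Cov}(\boldsymbol w)\preceq\sigma^2I\quad\Longrightarrow\quad\operatorname{Cov}(\boldsymbol\rho_e)\preceq\sigma^2\gamma_eI_d,\tag{7}$$

with equality on the right if $\operatorname{Cov}(\boldsymbol w)=\sigma^2I$. Upper bounds on the gain thus allow correlated injections, which arise when two links share one satellite's release error.

The safety requirement of [1] is $\mathbb P(\|\boldsymbol\rho_e\|>r_c)\le\beta$ for each new link. Without the anchor term in (6), every gain would be at most one, because $\|\Phi_k\|\le1$. All amplification is due to that term.

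## 4. Main Results: Policy-Independent Error Bounds

This section first bounds the gain by a local quantity. It then identifies the worst case and extends the bound to rows.

### Adjoint Recursion and a Local Bound

Fix a link $e$ of $T_M$. Starting from $\mu_M=\delta_e-\delta_{\hat e}$, define vectors $\mu_k$ on $T_k$ for decreasing $k$ by

$$a_k=R_k\mu_{k+1},\qquad m_k=S_k\mu_{k+1},\qquad \mu_k=P_ka_k+m_k.\tag{8}$$

Thus mass on a removed leaf moves to its anchor and waits there for one interval, while the remaining mass diffuses.

**Lemma 4.1 (Adjoint representation and cancellation).** *For $v\in W_k$, one has $K_{ev}=\mu_k(v)$. The numbers $\Delta_k=\|\mu_{k+1}\|_1-\|\mu_k\|_1$ are nonnegative and sum to at most $2$. If $0\le N\le\alpha P_k$, then*

$$-2\langle m_k,Na_k\rangle\le\alpha\Delta_k.\tag{9}$$

By (5), energy is created only when diffusing mass visits waiting mass of the opposite sign. Inequality (9) charges this to a budget that does not depend on the swarm size.

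**Theorem 4.2 (Size-independent gain).** *Let $\tau>0$. For a tree policy, let $\pi_*$ be the minimum of $\pi_k(\hat v)$ over all $k$ and all $v\in W_{k+1}$. Then every link satisfies*

$$\gamma_e\le1+2\tau/\pi_* .$$

*In particular, $\gamma_D^*(\tau)\le1+2\tau \mathrm e^{D\tau}$. If $D=2$, then $\tau/\pi_*\le\omega:=4\tau(1+2\sqrt{2\tau})$.*

*Proof.* Both statements are proved in Appendix A. ∎

### Worst-Case Attachment Policy

The chain bound is polynomial in $\tau$, while the general bound is exponential. Once branching is allowed, the true worst case lies strictly between them.

**Theorem 4.3 (Order of the worst-case gain).** *There are absolute constants $c,C,C_0>0$ with the following property. For $D\ge3$ and $\tau\ge C_0\log D$, put $\ell=(\tau\log^2D)^{1/3}$. Then*

$$\mathrm e^{c\ell}\le\gamma_D^*(\tau)\le \mathrm e^{C\ell}.$$

*The lower bound holds for a newly created link in a swarm of at most $\mathrm e^{C\ell}$ satellites. In that swarm, each satellite is anchored to one added one or two stages earlier.*

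*Proof.* Appendix B proves the upper bound and Appendix C the lower bound. ∎

### Release by Rows and the Chance Constraint

Let $H$ be a connected graph on at least two vertices, with smallest positive Laplacian eigenvalue $\lambda_H$. A *row policy* replaces each vertex of a tree policy by a copy of $H$, giving the Cartesian products $T_k\square H$. The link from $(v,h)$ to $(\hat v,h)$ has anchor $(\hat v,h)$. Links inside a new row have no anchor, so their columns in $V_k$ are zero.

**Theorem 4.4 (Row policies).** *Let $\tau>0$, and let $\gamma_T$ be the largest link gain of the underlying tree policy. Every link of the row policy has gain at most*

$$\max\left\{\gamma_T,\ 1+\frac{4(1+D/\lambda_H)^2}{1-\mathrm e^{-D\tau}}\right\}.$$

*Proof.* See Appendix D. ∎

The gain bounds translate into release tolerances as follows.

**Corollary 1 (Policy-independent tolerance).** *Consider tree policies of degree at most $D$ with jointly Gaussian injections and $\operatorname{Cov}(\boldsymbol w)\preceq\sigma^2I$. A link meets the safety requirement whenever*

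$$\|\mathbb E\boldsymbol\rho_e\|+\sigma\sqrt{\chi^2_{d,1-\beta}\,\gamma_D^*(\tau)}\le r_c .$$

*For centered injections with covariance $\sigma^2I$, the largest $\sigma$ that is safe for all links of all these policies is $r_c\big/\sqrt{\chi^2_{d,1-\beta}\,\gamma_D^*(\tau)}>0$.*

*Proof.* By (7), $\|\boldsymbol\rho_e-\mathbb E\boldsymbol\rho_e\|^2$ is stochastically dominated by $\sigma^2\gamma_e\chi_d^2$. In the second case, $\|\boldsymbol\rho_e\|^2$ has exactly this law. ∎

## 5. Case Study: The Three-Wide Strip

This section treats the policy simulated in [1]. The tree $T_k$ is the path $0,1,\dots,k$, and $H$ is the path on three vertices, so $D=2$ and $\lambda_H=1$. For this policy the mean can be bounded as well.

**Proposition 5.1 (Strip).** *Suppose that $\|\mathbb E\boldsymbol w^{(k)}\|\le\bar w$ for every $k$. Then every newly created link satisfies*

$$\gamma_e\le\bar\gamma:=\max\Big\{1+2\omega,\ 1+\frac{36}{1-\mathrm e^{-2\tau}}\Big\},\qquad\|\mathbb E\boldsymbol\rho_e\|\le\bar r:=\sqrt3\,\bar w\max\{1+\omega,3\}.$$

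*Proof.* See Appendix D. ∎

For jointly Gaussian injections with covariance at most $\sigma^2I$, the single inequality

$$\bar r+\sigma\sqrt{\chi^2_{d,1-\beta}\,\bar\gamma}\le r_c$$

therefore certifies every stage of a strip of any length. In particular, if $\bar r<r_c$, the allowable dispersion stays bounded away from zero as rows are added. This gives a rigorous counterpart of the numerical observation in [1]. The constants are conservative.

## 6. Conclusions and Discussions

In recursion (6), no bounded-degree tree policy can make the variance of a link grow without bound. The policy does determine how that variance depends on the interval. A chain has polynomial gain, whereas a chain with suitably timed side branches has stretched-exponential gain. No tree policy of the same degree is worse, apart from the constant in the exponent. A strip simulation therefore cannot certify all tree policies at large $\tau$. The quantity $\pi_*$ provides a check for any given one.

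These results concern the linear, unsaturated model, and the guarantee is per link and per stage, as in [1]. Theorem 4.3 identifies an order of growth and does not supply practical constants. The mean is bounded here only for the strip and must be evaluated separately for other policies. Graphs with cycles other than row products remain open, as does the constant in the exponent.

## Appendices

### A. Adjoint Recursion (Proofs of Lemma 4.1 and Theorem 4.2)

**(1) Representation.** Define node states by $x^{(0)}=0$ and

$$x^{(k+1)}=P_kx^{(k)}\ \text{ on }T_k,\qquad x^{(k+1)}(v)=x^{(k)}(\hat v)+w_v\ \text{ for }v\in W_{k+1}.$$

One has $\Phi_kE_k^\top=E_k^\top P_k$ and $E_kL_{e,k}^\dagger(I-\Phi_k)E_k^\top=I-P_k$. Hence $\rho^{(k)}=E_k^\top x^{(k)}$ solves (6). By (8),

$$\langle\mu_{k+1},x^{(k+1)}\rangle=\langle\mu_k,x^{(k)}\rangle+\sum_{v\in W_{k+1}}\mu_{k+1}(v)\,w_v .$$

Summing over $k$ gives $K_{ev}=\mu_k(v)$ for $v\in W_k$.

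**(2) Cancellation.** The matrix $Q_k=P_kR_k+S_k$ is nonnegative with unit column sums. Thus every $\mu_k$ has zero sum, $\Delta_k\ge0$, and $\sum_k\Delta_k\le2$.

Let $\mu^\pm$ be the positive and negative parts of $\mu_{k+1}$, and let $y^\pm=Q_k\mu^\pm$. Each $y^\pm$ has mass at most one. Therefore

$$\begin{aligned}-\langle m_k,Na_k\rangle&\le\alpha\big(\langle S_k\mu^+,P_kR_k\mu^-\rangle+\langle S_k\mu^-,P_kR_k\mu^+\rangle\big)\\&\le\alpha\langle y^+,y^-\rangle\le\alpha\sum_x\min\{y^+(x),y^-(x)\}=\alpha\Delta_k/2 .\end{aligned}$$

This proves Lemma 4.1.

**(3) Energy balance.** Let $N$ be $G_k$ with all rows set to zero except those of the anchors of $W_{k+1}$. By (1), $N\le(\tau/\pi_*)P_k$. Since $m_k$ is supported on these anchors, (4), (5) and (9) give

$$\mathcal H(\mu_k)+\|1_{W_{k+1}}\mu_{k+1}\|^2\le\mathcal H(\mu_{k+1})+(\tau/\pi_*)\Delta_k .$$

Summing and using $\mathcal H(\mu_M)=1$ yields $\gamma_e\le1+2\tau/\pi_*$.

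On a path, the walk is a reflection of the walk on $\mathbb Z$, whose variance at time $\tau/2$ is $\tau$. At that time it is within distance $\sqrt{2\tau}$ of its start with probability at least $1/2$. Cauchy–Schwarz gives $\pi(x)\ge1/(4+8\sqrt{2\tau})$. ∎

### B. Upper Bound (Proof of Theorem 4.3, First Part)

Assume $D\ge3$ and $\tau\ge\log D$. Set

$$J=\big\lceil(\tau/\log D)^{1/3}\big\rceil,\qquad\Lambda=D^J .$$

Then $\tau/J^2\le\log\Lambda\le2\ell$. Write $X\lesssim Y$ if $X\le\Lambda^CY$ for an absolute constant $C$. Thus $D,J,\tau\lesssim1$. The letter $c$ denotes positive absolute constants that may change from line to line.

The argument of Appendix A is efficient where $\pi\gtrsim1$. Where $\pi$ is much smaller, mass can wait for only about $J$ stages before it disperses. The proof uses an energy in which such mass is treated as already dispersed.

**Lemma B.1 (Small entries).** *On a tree of degree at most $D$, let $\bar P$ be $P$ or $G/\tau$. If $0\le N\le\bar P$ and all entries of $N$ are at most $\eta$, then $\|N\|\lesssim\eta^{1/6}$. In particular, if $\pi\le\eta$ on $B$, then $\|1_BP\|\lesssim\eta^{1/12}$.*

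*Proof.* We may assume $\eta\le1$. Let $r=\lceil\eta^{-1/6}\rceil$. The walk makes at most $D\tau$ jumps on average by time $\tau$. So the part of $N$ at distances exceeding $r$ has row and column sums, and hence norm, at most $D\tau/r$.

For each remaining pair $(x,y)$, let $z$ be the last common ancestor. Split these pairs into at most $(r+1)^2$ classes according to the distances of $x$ and $y$ from $z$. Within a class, each of $x$ and $y$ determines $z$. The class is therefore a direct sum of blocks indexed by $z$.

A walk from $x$ to $y$ must visit $z$. The sum of the entries in a block is thus at most

$$\sum_x\mathbb P_x(\text{the walk visits }z\text{ by time }\tau)\le1+D\tau .$$

The last bound counts jumps into $z$ under the invariant counting measure. Each block has Frobenius norm at most $\sqrt{\eta(1+D\tau)}$, so

$$\|N\|\le D\tau/r+(r+1)^2\sqrt{\eta(1+D\tau)}\lesssim\eta^{1/6}.$$

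The final claim follows from (2) with $t=0$. ∎

**Lemma B.2 (Nearby stages).** *If $k\le n\le k+J+1$ and $x,y\in T_k$, then*

$$\pi_k(x)^3\lesssim\pi_n(x),\qquad G_k(x,y)\,\pi_n(y)\lesssim\pi_n(x)^{1/2}.$$

*Proof.* The tree $T_n$ is obtained by attaching a pendant tree at each vertex of $T_k$. Including its attachment vertex, each has at most $q=D^{J+2}$ vertices.

Let $U$ be the set of vertices that the walk on $T_k$ from $x$ visits by time $\tau$ with probability at least $\pi_k(x)/2$. Then $|U|\le2(1+D\tau)/\pi_k(x)$. For $z\notin U$ and $t\le\tau$, symmetry gives $p_t^k(z,x)<\pi_k(x)/2$. So the probability of leaving $U$ and being at $x$ at time $\tau$ is at most $\pi_k(x)/2$. The walk therefore stays in $U$ until time $\tau$ with probability at least $\pi_k(x)/2$.

The walk on $T_n$, watched only while in $T_k$, is the walk on $T_k$. At time $\tau/2$ it therefore lies in the pendant trees of $U$ with probability at least $\pi_k(x)/2$. Cauchy–Schwarz gives $\pi_n(x)\ge\pi_k(x)^2/(4q|U|)$, which is the first claim.

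For the second, let $s=1/(q\tau)$ and $h=(L_n+s)^{-1}\delta_y\ge0$. By the maximum principle, the largest value of $h$ on a pendant tree is at its attachment vertex. Summing the equation for $h$ over each pendant tree gives $(L_k+1/\tau)(h|_{T_k})\ge\delta_y$. Since $(L_k+1/\tau)^{-1}\ge G_k/\mathrm e\ge0$,

$$G_k(x,y)\le \mathrm e\,h(x)\le(\mathrm e/s)\sup_tp_t^n(x,y).$$

Now apply (2). ∎

Call $v\in W_k$ a *tip* if $k\ge J$ and its successive ancestors $v_0=v,v_1,\dots,v_{J-1}$ satisfy $v_i\in W_{k-i}$. Let $\Theta_k$ be the set of tips in $W_k$. The product $S_{k-J}\cdots S_{k-1}$ annihilates all coordinates outside $\Theta_k$.

**Lemma B.3 (Tips).** *If $v\in\Theta_k$, then $\pi_k(v)\gtrsim1$ and $\pi_k(\hat v)\gtrsim1$.*

*Proof.* The subtree $U$ of $T_k$ rooted at $v_{J-1}$ has height less than $J$, so $|U|\le\Lambda$. Let $f(y)$ count the vertices among $v_0,\dots,v_{J-1}$ that lie on the path from the root to $y$. Then $f$ is supported on $U$, $\langle f,L_kf\rangle=J$, and $\|f\|^2\ge J^3/3$. Jensen's inequality gives

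$$\langle f,P_kf\rangle\ge \mathrm e^{-3\tau/J^2}\|f\|^2\ge\Lambda^{-3}\|f\|^2 .$$

Thus the positive semidefinite matrix $1_UP_k1_U$ has trace at least $\Lambda^{-3}$, and some $y\in U$ has $\pi_k(y)\ge\Lambda^{-4}$. Both $v$ and $\hat v$ are within distance $2J$ of $y$, so (3) applies. ∎

**(1) A relaxed energy.** Put $\varepsilon=\Lambda^{-A}$, where $A$ is a large absolute constant. No constant $c$ or $C$ below depends on $A$. Hence a quantity $\lesssim\varepsilon^c$ can be made smaller than any fixed power of $1/\Lambda$. Only finitely many such requirements are imposed on $A$.

Define

$$B_k=\{x\in T_k:\ \pi_i(x)<\varepsilon\text{ for some }k\le i\le\min(k+J,M)\},\qquad B_k'=B_{k+1}\cap T_k .$$

Let $B$ be either set. Lemma B.2 gives $\pi_k\lesssim\varepsilon^{1/3}$ on $B$, and Lemma B.1 then gives $\|1_BP_k\|\lesssim\varepsilon^c$. Choose $A$ so that this norm is at most $1/2$.

Let $L_B$ be the principal submatrix of $L_k$ on $B$, and extend functions of $L_B$ by zero. The semigroup $\mathrm e^{-tL_B}$ describes the walk killed outside $B$, so $0\le \mathrm e^{-tL_B}\le1_B\mathrm e^{-tL_k}$. Consequently $\Gamma_B=L_B^{-1}$ exists and

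$$\|\Gamma_B\|\le2\tau,\qquad\|\Gamma_BP_k\|\lesssim\varepsilon^c,\qquad\Big\|\Gamma_B-\int_0^\tau \mathrm e^{-tL_B}dt\Big\|=\|\Gamma_B\mathrm e^{-\tau L_B}\|\lesssim\varepsilon^c.\tag{10}$$

For $\mu$ on $T_k$ with zero sum, define

$$\mathcal H_B(\mu)=\min_{\operatorname{supp}g\subseteq B}\mathcal H(\mu-L_kg)=\mathcal H(\mu)-\langle\mu,\Gamma_B\mu\rangle .$$

The minimizer is $g=\Gamma_B\mu$, and $0\le\mathcal H_B\le\mathcal H$.

Fix $k<M$ and put $\nu=F_k\mu_{k+1}=a_k+m_k$. The next three steps pass from $\mathcal H_{B_{k+1}}(\mu_{k+1})$ to $\mathcal H_{B_k}(\mu_k)$.

**(2) Removing leaves.** Let $g$ be the minimizer for $\mathcal H_{B_{k+1}}(\mu_{k+1})$. For large $A$, Lemma B.3 shows that $B_{k+1}$ contains no vertex of $\Theta_{k+1}$ and no anchor of such a vertex. Thus $L_{k+1}g$ vanishes on $\Theta_{k+1}$. Also $F_kL_{k+1}g=L_kR_kg$, and $R_kg$ is supported in $B_k'$. Applying (4) to $\mu_{k+1}-L_{k+1}g$ gives

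$$\mathcal H_{B_k'}(\nu)\le\mathcal H_{B_{k+1}}(\mu_{k+1})-\|1_{\Theta_{k+1}}\mu_{k+1}\|^2.\tag{11}$$

**(3) Changing the set.** Let $X=B_k'\setminus B_k$ and $g=\Gamma_{B_k'}\nu$. The vector $g-1_Xg$ is supported in $B_k$. The optimality of $g$ and the bound $\|L_k\|\le2D$ give

$$\mathcal H_{B_k}(\nu)\le\mathcal H_{B_k'}(\nu)+2D\|1_Xg\|^2 .$$

Suppose that $X$ is nonempty. Then $n=k+J+1$ is at most $M$, and $\pi_n<\varepsilon$ on $X$. The matrices $S_i,F_i,Q_i$ have norms at most $\sqrt{D+1}$, so any product of at most $J+1$ of them has norm $\lesssim1$. In particular, $\|\nu\|\lesssim\|\mu_n\|$.

Let $U=\{y\in T_k:\pi_n(y)\le\varepsilon^{1/4}\}$. By Lemma B.2, the entries of $1_XG_k1_{U^c}$ are $\lesssim\varepsilon^{1/4}$. Lemma B.1 and (10) give $\|1_X\Gamma_{B_k'}1_{U^c}\|\lesssim\varepsilon^c$.

It remains to bound $1_U\nu$. Iterating (8) gives, for any $j<n\le M$,

$$\mu_j=\sum_{i=j}^{n-1}S_j\cdots S_{i-1}P_ia_i+S_j\cdots S_{n-1}\mu_n.\tag{12}$$

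Let $U'$ be the set of vertices of $T_n$ within distance $J+1$ of $U$. By (3), $\pi_n\lesssim\varepsilon^{1/8}$ on $U'$. For large $A$, Lemma B.3 then gives $U'\cap\Theta_n=\emptyset$. Lemmas B.2 and B.1 give $\|1_{U'\cap T_i}P_i\|\lesssim\varepsilon^c$ for $k<i<n$.

Apply $1_UF_k$ to (12) with $j=k+1$. Each factor $F_k$ or $S_i$ moves mass by at most one edge. The last term therefore vanishes, and the other terms involve $P_ia_i$ only on $U'$. Hence $\|1_U\nu\|\lesssim\varepsilon^c\|\mu_n\|$.

Together, these estimates give $\|1_Xg\|\lesssim\varepsilon^c\|\mu_n\|$. Thus

$$\mathcal H_{B_k}(\nu)\le\mathcal H_{B_k'}(\nu)+\Lambda^C\varepsilon^c\|\mu_{k+J+1}\|^2,\tag{13}$$

where the last term is omitted if $k+J+1>M$.

**(4) Running consensus.** Drop the index $k$, and write $B=B_k$ and $\Gamma=\Gamma_B$. The integral in (5) is at least $\langle a,Ga\rangle+\tau\|Pa\|^2$. Since $\Gamma\succeq0$,

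$$\begin{aligned}\mathcal H_B(Pa+m)-\mathcal H_B(a+m)\le{}&-\tau\|Pa\|^2+\langle a,(\Gamma-G)a\rangle\\&-2\langle m,\Gamma Pa\rangle-2\langle m,(G-\Gamma)a\rangle .\end{aligned}\tag{14}$$

For $g=\Gamma a$, use $GL=I-P$ and $\langle g,Lg\rangle=\langle a,g\rangle$ to obtain

$$0\le\langle a-Lg,G(a-Lg)\rangle\le\langle a,(G-\Gamma)a\rangle+2\langle a,\Gamma Pa\rangle .$$

By (10), the second and third terms on the right of (14) are therefore at most $\Lambda^C\varepsilon^c\|\mu_{k+1}\|^2$. Up to an error of the same size, $G-\Gamma$ in the fourth term can be replaced by

$$N=\int_0^\tau(\mathrm e^{-tL}-\mathrm e^{-tL_B})\,dt .$$

The $(x,y)$ entry of the integrand is the probability that the walk from $x$ has visited $B^c$ by time $t$ and is at $y$ at that time. If the first such visit is at $z$ at time $s\le t$, then $\pi(z)\ge\varepsilon$, so

$$p_{\tau-s}(z,y)\ge p_{\tau-t}(z,z)\,p_{t-s}(z,y)\ge\varepsilon\,p_{t-s}(z,y).$$

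The strong Markov property gives $0\le N\le(\tau/\varepsilon)P$. By (9) and $\tau\ge1$,

$$\mathcal H_{B_k}(\mu_k)\le\mathcal H_{B_k}(\nu)-\|P_ka_k\|^2+(\tau/\varepsilon)\Delta_k+\Lambda^C\varepsilon^c\|\mu_{k+1}\|^2.\tag{15}$$

**(5) Summation.** Put

$$Y=\sum_{k<M}\big(\|P_ka_k\|^2+\|1_{\Theta_{k+1}}\mu_{k+1}\|^2\big),\qquad Z=\sum_{k\le M}\|\mu_k\|^2 .$$

Summing (11), (13) and (15) gives

$$Y\le1+2\tau/\varepsilon+\Lambda^C\varepsilon^cZ .$$

For $j\le M-J$, apply (12) with $n=j+J$. Its last term depends only on $1_{\Theta_n}\mu_n$. The at most $J$ remaining indices satisfy $\|\mu_j\|\le2$. It follows that $Z\lesssim1+Y$.

Since $Z$ is finite, the term containing $\varepsilon^cZ$ can be absorbed when $A$ is large. Hence $Z\lesssim1/\varepsilon$. Lemma 4.1 now gives

$$\gamma_e\le Z\le\Lambda^{C+A}\le \mathrm e^{2(C+A)\ell}.\qquad∎$$

### C. Lower Bound (Proof of Theorem 4.3, Second Part)

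**(1) The policy.** Keep the same $J$, and take $C_0$ large enough that $J\ge4$. Build a spine $0,1,\dots,M$ by attaching $k$ to $k-1$ at stage $k$.

At each multiple $s$ of $J$, grow a *bush* with $J-1$ levels. Level one is a single vertex, attached to $s$ at stage $s+2$. Each vertex below the top level receives $D-1$ children at the stage after it is added. The bush is complete at stage $s+J$. All degrees are at most $D$.

**(2) Dispersion from the end of the spine.** Let $k$ be a positive multiple of $J$. Then $T_k$ has complete bushes at $0,J,\dots,k-J$ and no others. We claim that

$$\|P_k\delta_k\|_\infty\le\eta:=2^{-\lfloor\tau/(6J^2)\rfloor}+(D-1)^{2-J}.\tag{16}$$

Define $h=2J(J-1-j)$ on level $j$ of every bush. For a multiple $s\le k-J$ of $J$ and $0\le r\le J$, define

$$h(s+r)=2J(J-1)+\begin{cases}r(J-r)/2,&s<k-J,\\ r(2J+1-r)/2,&s=k-J.\end{cases}$$

Then $0\le h\le3J^2$. The value of $L_kh$ is $2J(D-2)$ at bush vertices below the top level. It is at least $(J+1)/2$ at spine vertices carrying a bush, and it equals $1$ at the other spine vertices.

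Thus $L_kh\ge1$ off the top levels, and the expected time to reach a top level is at most $3J^2$ from any start. By Markov's inequality and the Markov property, the first term of $\eta$ bounds the probability of not reaching one by time $\tau$.

The $(D-1)^{J-2}$ top vertices of a bush are equivalent under automorphisms that fix $k$. Each such vertex $z$ therefore satisfies $p_t^k(z,k)\le(D-1)^{2-J}$ for all $t$. The strong Markov property proves (16).

Since $\tau/J^2\ge\ell/4$ and $(J-2)\log(D-1)\ge\ell/4$, one has $\eta\le3\mathrm e^{-\ell/40}$.

**(3) Persistence of old errors.** Let $n=\lfloor(2\eta)^{-1/2}\rfloor$, and let $M-1$ be the least multiple of $J$ exceeding $n$. Take $e$ to be the link from $M$ to $M-1$. Since $Q_k\delta_{k+1}=\delta_k$,

$$\mu_k=\delta_k-\xi_k,\qquad\xi_M=\delta_{M-1},\qquad\xi_k=Q_k\xi_{k+1}.$$

Each $\xi_k$ is a probability vector. Put $u_k=P_kR_k\xi_{k+1}$ and $u_M=0$.

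Every anchor of $W_{k+2}$ lies in $W_{k+1}$, except for the vertex $k$ when $J$ divides $k$. Hence

$$R_k\xi_{k+1}\le R_ku_{k+1}+\mathbf 1\{J\mid k\}\,\delta_k .$$

This also holds for $k=M-1$. For $k\ge1$, (16) gives $\|u_k\|_\infty\le\|u_{k+1}\|_\infty+\eta$. Moreover, $\xi_k(k)=\xi_{k+1}(k+1)+u_k(k)$.

Thus $\xi_{M-i}(M-i)\le i^2\eta\le1/2$ for $0\le i\le n$. By Lemma 4.1, the last $n+1$ spine links have coefficients at least $1/2$, so

$$\gamma_e\ge(n+1)/4\ge(32\eta)^{-1/2}\ge \mathrm e^{c\ell}$$

when $C_0$ is large. Finally, $n\le\Lambda$ and each bush has at most $\Lambda$ vertices. The swarm therefore has at most $\mathrm e^{C\ell}$ satellites. ∎

### D. Row Policies (Proofs of Theorem 4.4 and Proposition 5.1)

**(1) Separation into modes.** Let $E_k$ and $V_k$ refer to the underlying tree. The row policy has incidence matrix $[E_k\otimes I,\ I\otimes E_H]$ and anchor matrix $[V_k\otimes I,\ 0]$. A singular value decomposition of $E_H$ splits (6) orthogonally into the following parts:

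- the tree recursion, for the Laplacian eigenvalue $\lambda=0$ of $H$;
- a recursion with incidence matrix $\tilde E_k=[E_k,\ \sqrt\lambda I]$, for each eigenvalue $\lambda>0$;
- identity maps, for $\ker E_H$.

Every link gain is a convex combination of coordinate gains of these parts. It suffices to treat $\lambda>0$.

**(2) Energy balance.** Put $\tilde L_k=L_k+\lambda$ and $\tilde G_k=\int_0^\tau \mathrm e^{-t\tilde L_k}dt$. In this mode, $I-\Phi_k=\tilde E_k^\top\tilde G_k\tilde E_k$ and $\tilde E_kL_{e,k}^\dagger(I-\Phi_k)=\tilde G_k\tilde E_k$.

Start the transposed recursion at a coordinate vector $\phi_M$. Splitting $\phi_{k+1}$ into old and new coordinates gives

$$m_k=[V_k,\ 0]\,\phi^{\rm new},\qquad a_k=\tilde E_k\phi^{\rm old}-m_k,\qquad\phi_k=\phi^{\rm old}-\tilde E_k^\top\tilde G_ka_k .$$

Since $\tilde G_k\tilde L_k\preceq I$, one has $\|\phi_k\|^2\le\|\phi^{\rm old}\|^2-2\langle m_k,\tilde G_ka_k\rangle$. The gain is therefore

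$$\|\phi_0\|^2+\sum_k\|\phi_{k+1}^{\rm new}\|^2\le1-2\sum_k\langle m_k,\tilde G_ka_k\rangle.\tag{17}$$

**(3) Cancellation.** Let $\phi_k''$ be the in-row part of $\phi_k$. Define $z_k=(\mu_k,\zeta_k)$ by $\mu_k=\tilde E_k\phi_k$ and $\zeta_k=-\sqrt\lambda\,\phi_k''$. Then $a_k=R_k\mu_{k+1}$, $m_k=S_k(\mu_{k+1}+\zeta_{k+1})$, and

$$\mu_k=\mathrm e^{-\tau\tilde L_k}a_k+m_k,\qquad\zeta_k=R_k\zeta_{k+1}+\lambda\tilde G_ka_k.\tag{18}$$

The map $z_{k+1}\mapsto z_k$ is nonnegative with unit column sums. The positive and negative parts of each $z_k$ thus have mass at most $b=\max\{1,\sqrt\lambda\}$. Define $z_{-1}$ by one further step that removes no vertex.

Consider two unit masses at the same vertex $x$, one in each component. Their images under one step of (18) have inner product at least

$$\theta=\frac{\lambda}{\lambda+D}\,(1-\mathrm e^{-D\tau}).$$

Indeed, if $x$ is removed, the images coincide. Otherwise the second mass stays in place, and a fraction $\lambda\tilde G(x,x)\ge\theta$ of the first joins it.

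Apply (18) separately to the positive and negative parts of $z_{k+1}$, obtaining nonnegative vectors $a^\pm$ and $m^\pm$. After one step, the two components dominate $m^\pm$ and $\lambda\tilde G_ka^\pm$, respectively. The images $y^\pm$ after two steps therefore satisfy

$$\langle y^+,y^-\rangle\ge\theta\lambda\big(\langle m^+,\tilde G_ka^-\rangle+\langle m^-,\tilde G_ka^+\rangle\big)\ge-\theta\lambda\langle m_k,\tilde G_ka_k\rangle .$$

As in Appendix A, $2\langle y^+,y^-\rangle\le b\,(\|z_{k+1}\|_1-\|z_{k-1}\|_1)$. These bounds sum to at most $4b^2$. By (17) and $b^2\le\lambda+D$, the gain is at most

$$1+\frac{4b^2}{\theta\lambda}\le1+\frac{4(1+D/\lambda)^2}{1-\mathrm e^{-D\tau}} .$$

This proves Theorem 4.4. With Theorem 4.2, it also gives the gain bound in Proposition 5.1.

**(4) Mean mismatch on the strip.** The state of a new in-row link equals its injection. It remains to treat the newest inter-row coordinate in each mode $\lambda\in\{0,1,3\}$. For $\lambda=0$, (18) reduces to (8).

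Here $z_k=(\delta_k,0)-\xi_k$, where $\xi_k$ is a probability vector on the two components. Mass of $\xi_k$ at the vertex $k$ follows the end of the path in all remaining steps. Call it *captured*. The uncaptured mass $s_k\ge0$ is the coefficient of the $k$th inter-row injection.

Let $I_k$ be the mean of $k-x$ under $\xi_k$. Let $f_k$ be the first component of $\xi_{k+1}$ restricted to $T_k$. The Laplacian $L_k$ maps the function $k-x$ to $\delta_0-\delta_k$, so (18) gives

$$I_k\le I_{k+1}-s_{k+1}+(\tilde G_kf_k)(k).$$

Since $I_M=1$ and $I_0=0$,

$$\sum_{k=1}^Ms_k\le1+\sum_{k<M}(\tilde G_kf_k)(k).$$

For $\lambda=0$, the mass newly captured at step $k$ is $(P_kf_k)(k)\ge(G_kf_k)(k)/\omega$, by (1) and Theorem 4.2. For $\lambda>0$, it is at least $\lambda(\tilde G_kf_k)(k)$. The total captured mass is at most one. Hence $\sum_ks_k$ is at most $1+\omega$ or $1+1/\lambda$, respectively.

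For $\lambda>0$, the coefficient of the $k$th in-row injection is $\lambda^{-1/2}$ times the second-component mass captured at step $k$. These coefficients sum to at most $\lambda^{-1/2}$.

In every mode, the absolute coefficients therefore sum to at most $\max\{1+\omega,3\}$. Each modal injection has mean of norm at most $\bar w$. Recombining the three orthonormal modes costs a factor of at most $\sqrt3$. ∎
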